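\documentclass[reqno]{amsart}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\numberwithin{equation}{section}

\newcommand{\Ga}{\Gamma}
\newcommand{\vphi}{\varphi}
\newcommand{\Dom}{{\rm Dom}}
\newcommand{\sm}{\setminus}

\begin{document}

\title[ALMOST METRIC ZVP BY A CHANGE OF FUNCTION]
{THE ALMOST METRIC ZHONG PRINCIPLE \\ BY A CHANGE OF FUNCTION}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A short, self-contained proof is given for Turinici's almost metric
version of Zhong's variational principle [arXiv:1005.1403, Theorem 5].
The required point is an Ekeland point, for the original distance, of a
monotone transform of the objective function. The corresponding
equilibrium statement is also derived.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $M$ is a nonempty set, $R_+=[0,\infty[$, and
$\vphi:M\to R\cup\{\infty\}$ satisfies
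\begin{itemize}
\item[(a01)]
$\Dom(\vphi):=\{x\in M;\ \vphi(x)<\infty\}$ is nonempty and
$\vphi_*:=\inf\vphi(M)>-\infty$.
\end{itemize}
We also fix a weight $b:R_+\to R_+$ which is {\it normal}, that is,
\begin{itemize}
\item[(a02)]
$b$ is nonincreasing and strictly positive
\item[(a03)]
$B(t):=\int_0^t b(\tau)\,d\tau$ tends to $\infty$ as $t\to\infty$.
\end{itemize}
In 1997, Zhong \cite{zhong} found a weighted form (ZVP) of Ekeland's
variational principle \cite{ekeland} (EVP). In the notation of
\cite{turinici-2010} it reads as follows.

\begin{theorem}\label{t1}
Suppose that $(M,d)$ is a complete metric space and $\vphi$ is lower
semicontinuous. If $a\in M$, $u\in\Dom(\vphi)$ and $\rho>0$ satisfy
$\vphi(u)-\vphi_*\le B(d(a,u)+\rho)-B(d(a,u))$, then some $v\in M$ has
$\vphi(v)\le\vphi(u)$, $d(a,v)\le d(a,u)+\rho$ and
\[
b(d(a,v))\,d(v,x)>\vphi(v)-\vphi(x)\qquad (x\in M\sm\{v\}).
\]
\end{theorem}

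Suzuki \cite{suzuki} obtained this result through generalized distances.
Turinici \cite{turinici-2005} reduced it to EVP, using a device of Park
and Bae \cite{park-bae}. He later proved a much more general statement
\cite[Theorem 5]{turinici-2010}, called ZVPam. There the distance need
not be symmetric, completeness and semicontinuity are required only
along sequences on which $\vphi$ descends, $d(a,\cdot)$ is replaced by a
more general function $\Ga$, and the conclusions are sharper. His proof
changes the distance. It builds a new distance $e$ from $(B,\Ga,d)$,
establishes the triangle inequality for $e$, transfers the completeness
hypothesis from $d$ to $e$, and then applies an Ekeland type principle
to $e$.

Our aim is to prove ZVPam without those intermediate steps. We keep $d$
and replace $\vphi$ by $-B^{-1}(c-\vphi)$, for a suitable
{\it constant} $c$. The completeness hypothesis depends only on the order
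of the values of $\vphi$, so this substitution leaves it intact. The two
Ekeland inequalities then give the two Zhong inequalities when $B$ is
applied to them.

The use of $B^{-1}$ to produce a new objective function goes back to
\cite{park-bae,turinici-2005}, which are the closest precedents.
Composing the objective function with a monotone map is also a known tool
for nonlinear error bounds: see Az\'e and Corvellec
\cite{aze-corvellec}, from whom we borrow the phrase ``change of
function''. We know of no earlier proof of ZVP or ZVPam by the
substitution used here.

Section 2 proves the form of EVP that we need, and Section 3 deduces
ZVPam from it. Section 4 treats equilibrium points, and Section 5
compares the argument with earlier ones. None of our proofs relies on a
cited result.

\section{Almost metric Ekeland principle}

An {\it almost metric} on a nonempty set $X$ is a map
$d:X\times X\to R_+$ such that $d(x,z)\le d(x,y)+d(y,z)$ for all
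$x,y,z$, and $d(x,y)=0$ exactly when $x=y$. A sequence $(x_n)$ is
{\it $d$-Cauchy} if $\sup_{m\ge n}d(x_n,x_m)\to0$ as $n\to\infty$. For
$\psi:X\to R\cup\{\infty\}$ bounded below, the pair $(d,\psi)$ is called
{\it descending complete} when
\begin{itemize}
\item[(b01)]
whenever $(x_n)$ is $d$-Cauchy and
$\infty>\psi(x_0)\ge\psi(x_1)\ge\cdots$, some $x\in X$ satisfies
$d(x_n,x)\to0$ and $\psi(x)\le\psi(x_n)$ for all $n$.
\end{itemize}
This is condition (b02) of \cite{turinici-2010}, where the last
requirement is written in the equivalent form
$\psi(x)\le\lim_n\psi(x_n)$. Our wording shows that the values of $\psi$
are only ever compared with one another.

The next statement is known \cite[Theorem 3]{turinici-2010}. We prove it
by the classical iteration of \cite{brezis-browder,ekeland}; for its use
with nonsymmetric distances, see also Cobza\c{s} \cite{cobzas}.

\begin{proposition}\label{p1}
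Let $d$ be an almost metric on $X$, and let $\psi:X\to R$ be bounded
below and satisfy {\rm (b01)}. For each $u\in X$ there is $v\in X$ with
\[
d(u,v)\le\psi(u)-\psi(v),\qquad
d(v,x)>\psi(v)-\psi(x)\quad (x\in X\sm\{v\}).
\]
\end{proposition}

\begin{proof}
Put $S(x)=\{y\in X;\ d(x,y)\le\psi(x)-\psi(y)\}$. Then $x\in S(x)$, and
$y\in S(x)$ implies $S(y)\subseteq S(x)$ by the triangle inequality.
Starting from $x_0=u$, choose $x_{n+1}\in S(x_n)$ with
$\psi(x_{n+1})\le\inf\psi(S(x_n))+2^{-n}$. For $n\le m$ we have
$d(x_n,x_m)\le\psi(x_n)-\psi(x_m)$. So $(\psi(x_n))$ is nonincreasing,
hence convergent, and $(x_n)$ is $d$-Cauchy. Let $v$ be a point given by
(b01). For $n\le m$,
\[
d(x_n,v)\le d(x_n,x_m)+d(x_m,v)\le\psi(x_n)-\psi(v)+d(x_m,v).
\]
Letting $m\to\infty$ gives $v\in S(x_n)$ for all $n$; in particular,
$v\in S(u)$. Any $x\in S(v)$ therefore lies in every $S(x_n)$, so that
\[
d(v,x)\le\psi(v)-\psi(x)\le\psi(x_{n+1})-\psi(x)\le2^{-n}
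\quad\mbox{for all } n.
\]
Thus $S(v)=\{v\}$.
\end{proof}

\section{Zhong type statements}

{\bf (A)} By (a02) and (a03), $B$ is a strictly increasing bijection of
$R_+$ onto itself. From $B(t+s)-B(t)=\int_0^s b(t+\tau)\,d\tau$ we read
off, for $t,s\in R_+$,
\begin{equation}\label{301}
B(t+s)-B(t)\ \mbox{ is nonincreasing in } t,
\end{equation}
\begin{equation}\label{302}
b(t+s)\,s\le B(t+s)-B(t)\le b(t)\,s.
\end{equation}
Let $d$ be an almost metric on $M$, and let $\Ga:M\to R_+$ be
{\it almost $d$-nonexpansive}:
\begin{itemize}
\item[(c01)]
$\Ga(y)\le\Ga(x)+d(x,y)$ for all $x,y\in M$.
\end{itemize}
We use the abbreviation
\begin{itemize}
\item[(c02)]
$e(x,y)=B(\Ga(x)+d(x,y))-B(\Ga(x))$,\quad $x,y\in M$.
\end{itemize}

\smallskip
{\bf (B)} The following is ZVPam, with the hypotheses and conclusions of
\cite[Theorem 5]{turinici-2010}.

\begin{theorem}\label{t2}
Assume {\rm (a01)--(a03)} and {\rm (c01)}, and let $(d,\vphi)$ be
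descending complete.

{\bf i)} For every $u\in\Dom(\vphi)$ there is $v\in\Dom(\vphi)$ such that
\begin{equation}\label{303}
b(\Ga(u)+d(u,v))\,d(u,v)\le e(u,v)\le\vphi(u)-\vphi(v),
\end{equation}
\begin{equation}\label{304}
b(\Ga(v))\,d(v,x)\ge e(v,x)>\vphi(v)-\vphi(x)\qquad(x\in M\sm\{v\}).
\end{equation}

{\bf ii)} If moreover $\rho>0$ and
$\vphi(u)-\vphi_*\le B(\Ga(u)+\rho)-B(\Ga(u))$, then \eqref{303} implies
\begin{equation}\label{305}
d(u,v)\le\rho,\qquad \Ga(v)\le\Ga(u)+\rho,
\end{equation}
\begin{equation}\label{306}
0\le b(\Ga(u)+\rho)\,d(u,v)\le\vphi(u)-\vphi(v).
\end{equation}
\end{theorem}

\begin{proof}
{\bf i)} On $X=\{x\in M;\ \vphi(x)\le\vphi(u)\}$ define
\begin{equation}\label{307}
T(x)=B^{-1}\bigl(B(\Ga(u))+\vphi(u)-\vphi(x)\bigr).
\end{equation}
Then $T(u)=\Ga(u)$, and $T$ is bounded because $\vphi\ge\vphi_*$. Since
$-T$ is a strictly increasing function of $\vphi$, it inherits (b01) on
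$X$; the limit point stays in $X$, as
$\vphi(x)\le\vphi(x_0)\le\vphi(u)$. Proposition \ref{p1} with $\psi=-T$
gives $v\in X$ such that
\begin{equation}\label{308}
\Ga(u)+d(u,v)\le T(v),\qquad
T(x)<T(v)+d(v,x)\quad(x\in X\sm\{v\}).
\end{equation}
Applying $B$ to the first inequality, we get
\[
e(u,v)\le B(T(v))-B(\Ga(u))=\vphi(u)-\vphi(v).
\]
The first inequality and (c01) also give $\Ga(v)\le T(v)$. Hence, by the
second inequality and \eqref{301}, each $x\in X\sm\{v\}$ satisfies
\begin{align*}
\vphi(v)-\vphi(x)&=B(T(x))-B(T(v))\\
&<B(T(v)+d(v,x))-B(T(v))\le e(v,x).
\end{align*}
For $x\notin X$ we simply have $\vphi(v)-\vphi(x)<0\le e(v,x)$. The
leftmost inequalities in \eqref{303} and \eqref{304} are instances of
\eqref{302}.

{\bf ii)} By \eqref{303} and the assumption on $\rho$,
\[
B(\Ga(u)+d(u,v))\le B(\Ga(u))+\vphi(u)-\vphi_*\le B(\Ga(u)+\rho),
\]
so $d(u,v)\le\rho$. Now (c01) completes \eqref{305}, and \eqref{306}
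follows from \eqref{303} and (a02).
\end{proof}

Under the hypotheses of Theorem \ref{t1}, the pair $(d,\vphi)$ is
descending complete and $\Ga=d(a,\cdot)$ satisfies (c01). So Theorem
\ref{t1} is proved as well.

\section{Application (equilibrium problems)}

Keep $d$, $b$, $\Ga$ and $e$ as in Section 3. Consider
$F:M\times M\to R\cup\{-\infty,\infty\}$ with
\begin{itemize}
\item[(d01)]
$F(x,x)=0$, and $F(x,z)\le F(x,y)+F(y,z)$ whenever the sum is defined,
\end{itemize}
and write $\mu(u)=-\inf_{x\in M}F(u,x)$. We recover
\cite[Theorem 7]{turinici-2010} by freezing the first variable of $F$,
as is done there and, earlier, by Bao and Khanh \cite{bao-khanh}.

\begin{theorem}\label{t3}
Let $u\in M$ be such that $\mu(u)<\infty$ and $(d,F(u,\cdot))$ is
descending complete. Then some $v\in M$ satisfies
\[
b(\Ga(u)+d(u,v))\,d(u,v)\le e(u,v)\le-F(u,v)\le\mu(u),
\]
\[
b(\Ga(v))\,d(v,x)\ge e(v,x)>-F(v,x)\qquad(x\in M\sm\{v\}).
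\]
Thus $G(x,y)=F(x,y)+b(\Ga(x))d(x,y)$ has $v$ as an equilibrium point:
$G(v,\cdot)\ge0$. If $\mu(u)\le B(\Ga(u)+\rho)-B(\Ga(u))$ with $\rho>0$,
then \eqref{305} holds and $b(\Ga(u)+\rho)\,d(u,v)\le-F(u,v)$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{t2} to $\vphi=F(u,\cdot)$, for which $\vphi(u)=0$ and
$\vphi_*=-\mu(u)$. As $F(u,v)$ is finite, (d01) gives
$\vphi(v)-\vphi(x)\ge-F(v,x)$ for every $x\in M$. The assertions now
follow from \eqref{303}--\eqref{306}.
\end{proof}

\section{Earlier approaches}

{\bf (A)} Both our proof and that of \cite{turinici-2010} use the almost
metric Ekeland principle and the elementary facts \eqref{301},
\eqref{302}. The latter proof also establishes that
\begin{itemize}
\item $e$ satisfies the triangle inequality (Proposition 3 there);
\item $e(x,\cdot)$ is lower semicontinuous for $d$ (Proposition 4);
\item $e$-Cauchy sequences are $d$-Cauchy, by way of a uniform bound on
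$\Ga(x_i)+d(x_i,x_j)$ (Proposition 4);
\item descending completeness passes from $(d,\vphi)$ to $(e,\vphi)$
(Lemma 1).
\end{itemize}
The substitution \eqref{307} replaces all four steps. No metric or
sequential property of $e$ enters our argument, and part {\bf i)} uses
(c01) only for the single pair $(u,v)$.

\smallskip
{\bf (B)} In the metric setting, the Park--Bae method of
\cite{turinici-2005} applies EVP to a function of the form
\[
\chi(x)=B^{-1}\bigl(B(\Ga(x))+\vphi(x)-\vphi_*\bigr)-\Ga(x).
\]
(We quote this form from memory; Sections 2--4 do not depend on it.)
Here $\Ga$ is evaluated at the moving point $x$, whereas \eqref{307}
involves only the number $\Ga(u)$. The difference matters, because
$\chi$ need not inherit (b01).

To see this, take $M=[0,1]$ with the usual metric, $\Ga(x)=x$,
$b(t)=1/(1+t)$, and
\[
\vphi(0)=\log3,\qquad \vphi(x)=\log(2-x^2)\quad(0<x\le1).
\]
Since $\vphi$ is strictly decreasing, any sequence along which it
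descends is nondecreasing. Since $\vphi$ is also left continuous,
$(d,\vphi)$ is descending complete. On the other hand, $\chi(0)=2$,
while $\chi(x)=(1+x)(1-x^2)$ for $x>0$, and this expression increases on
$]0,1/3]$. Along $x_n=1/(n+3)$, the values $\chi(x_n)$ therefore descend
to $1<\chi(0)$, so (b01) fails for $\chi$. Hence the hypotheses of
Theorem \ref{t2} do not allow Proposition \ref{p1} to be applied to
$\chi$ on $M$ in general, although they always allow it for $-T$ on $X$.

\begin{thebibliography}{99}

\bibitem{aze-corvellec}
D. Az\'e and J.-N. Corvellec,
{\it Nonlinear error bounds via a change of function},
J. Optim. Theory Appl., 172 (2017), 9--32.

\bibitem{bao-khanh}
T. Q. Bao and P. Q. Khanh,
{\it Are several recent generalizations of Ekeland's variational
principle more general than the original principle?},
Acta Math. Vietnamica, 28 (2003), 345--350.

\bibitem{brezis-browder}
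H. Brezis and F. E. Browder,
{\it A general principle on ordered sets in nonlinear functional
analysis}, Advances Math., 21 (1976), 355--364.

\bibitem{cobzas}
S. Cobza\c{s},
{\it Ekeland, Takahashi and Caristi principles in quasi-pseudometric
spaces}, arXiv:1902.09743 (2019).

\bibitem{ekeland}
I. Ekeland,
{\it Nonconvex minimization problems},
Bull. Amer. Math. Soc. (N.S.), 1 (1979), 443--474.

\bibitem{park-bae}
S. Park and J. S. Bae,
{\it On the Ray--Walker extension of the Caristi--Kirk fixed point
theorem}, Nonlinear Anal., 9 (1985), 1135--1136.

\bibitem{suzuki}
T. Suzuki,
{\it Generalized distance and existence theorems in complete metric
spaces}, J. Math. Anal. Appl., 253 (2001), 440--458.

\bibitem{turinici-2005}
M. Turinici,
{\it Zhong's variational principle is equivalent with Ekeland's},
Fixed Point Theory, 6 (2005), 133--138.

\bibitem{turinici-2010}
M. Turinici,
{\it Almost metric versions of Zhong's variational principle},
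arXiv:1005.1403 (2010); Mat. Vesnik, 65 (2013), 519--532.
Statement numbers refer to the arXiv text.

\bibitem{zhong}
C. K. Zhong,
{\it A generalization of Ekeland's variational principle and application
to the study of the relation between the weak P.S. condition and
coercivity}, Nonlinear Anal., 29 (1997), 1421--1431.

\end{thebibliography}

\end{document}
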